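\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}[theorem]{Assumption}

\def\bX{\mathbb X}\def\bY{\mathbb Y}\def\bE{\mathbb E}\def\bZ{\mathbb Z}\def\bR{\mathbb R}
\def\dX{d_{\bX}}\def\dY{d_{\bY}}
\def\cW{\mathcal W}\def\cJ{\mathcal J}\def\cE{\mathcal E}\def\cR{\mathcal R}\def\cP{\mathcal P}\def\cV{\mathcal V}
\def\Lip{\mathsf{Lip}}\def\mN{\mathsf N}\def\mS{\mathsf S}\def\mq{\mathsf q}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\med}{med}

\title{Joint Wasserstein training cannot replace clustering\\ in learning conditional distributions}
\author{Claude}
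\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional generative models are often trained, without any clustering of the features, by minimizing the Wasserstein distance between a generated and an empirical joint law. We determine how well this objective learns Lipschitz conditional distributions under a Lipschitz constraint. With $M$ samples, feature dimension $\dX$ and target dimension $\dY\ge3$, clustering attains the minimax rate $M^{-1/(\dX+\dY)}$. We prove that the worst-case rate of joint training is exactly $M^{-1/(2\dX+2\dY)}$, so that it needs the square of the sample size. The lower bound holds for every Lipschitz kernel that nearly minimizes the objective, even when the target is independent of the feature. We also find the exact rate for every weight that can be put on the feature in the transport cost. The best weight gives $M^{-1/(2\dX+\dY)}$. A polynomial gap to the minimax rate remains however the weight and the Lipschitz constant grow with $M$.
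\end{abstract}

\section{Introduction}
A common way to fit a conditional distribution is to generate a target for each observed feature and to compare the generated pairs with the observed pairs. The following example shows what such a comparison can miss.

Let $X$ be uniform on $[0,1]$, let $1/h$ be a large integer, and consider the kernels
\[
P_x=\mathrm{Bernoulli}\big(\tfrac12\big),\qquad Q_x=\mathrm{Bernoulli}\big(\tfrac12+h\sin(2\pi x/h)\big).
\]
Both are Lipschitz in $x$, uniformly in $h$, and their average Wasserstein distance is of order $h$. The two joint laws are much closer. One is turned into the other by moving a mass of order $h$ over a distance of order $h$ in the feature space, at a cost of order $h^2$. A joint error $\varepsilon$ therefore guarantees a conditional error of only $\sqrt\varepsilon$.

The example does not show that training would ever select a kernel like $Q$. B\'en\'ezet, Cheng and Jaimungal \cite{BCJ} avoid the issue by clustering the data around query points and training a Lipschitz network on the clusters. They also observe that generative models trained without clustering perform well, and they suggest that regularization may supply the clustering implicitly. This paper tests that suggestion for the loss and the regularization central to their work, the $1$-Wasserstein distance and a Lipschitz constraint. In the minimax sense the answer is negative: training does select the bad kernels.

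\subsection{Main contributions}
Put $D=\dX+\dY$ and let $\dY\ge3$. We study the minimizer, over $L$-Lipschitz kernels, of the joint Wasserstein distance to the data. Displacements of the feature are weighted by $\beta\ge1$ in the transport cost. For fixed $L$, the worst-case average conditional errors have the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Method & Worst-case error & Reference\\\hline
Clustering (minimax rate) & $M^{-1/(\dX+\dY)}$ & \cite{BCJ,PMK}\\
Joint training, fixed weight & $M^{-1/(2\dX+2\dY)}$ & Theorem \ref{thm:fixed}\\
Joint training, weight $\beta$ & $1\wedge\big((\beta^{\dX}/M)^{1/D}+(M\beta^{\dY})^{-1/(2D)}\big)$ & Theorem \ref{thm:weight}\\
Joint training, best weight & $M^{-1/(2\dX+\dY)}$ & Theorem \ref{thm:weight}\\\hline
\end{tabular}
\end{center}

The upper bounds follow from standard arguments. The contribution lies in the matching lower bounds, which require us to locate the minimizer of a random transport problem over an infinite-dimensional class.

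Theorem \ref{thm:fixed} applies to every Lipschitz kernel with a nearly minimal loss. It therefore does not depend on the architecture, or on how an algorithm chooses among such kernels. In its lower bound the target is independent of the feature, so all the learned dependence is spurious. Proposition \ref{prop:uniform} shows that the same rate occurs with uniformly distributed features. Theorem \ref{thm:all} shows that the minimax rate is missed by a power of $M$ for all sequences of $L$ and $\beta$.

\subsection{Related works}
\subsubsection{Estimating conditional distributions via clustering}
Local averaging under Wasserstein loss is analyzed in \cite{DMP,BCJ}. For $\dY\ge3$, the estimators of \cite{BCJ} converge at the rate $M^{-1/D}$ when the feature distribution dominates a multiple of Lebesgue measure. This is the minimax rate over all feature distributions \cite[Theorem 2.5]{PMK}. Minimax rates under further smoothness assumptions appear in \cite{TY,TI}.

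\subsubsection{Training with a joint Wasserstein distance}
The joint objective is studied in \cite{LZJH}. Without conditioning, suitably designed Wasserstein GANs are minimax optimal \cite{SAL}. It is known that the joint distance does not control the conditional one \cite{CHSW}. A large weight on the feature is the usual remedy \cite{HHT,CHSW}, an idea that goes back to \cite{CGS}. Comparisons between adapted and ordinary Wasserstein distances for regular kernels are given in \cite{BLPW}, and our upper bound uses an inequality of that type. The sharpness of such an inequality does not determine the error of a minimizer, and we know of no earlier lower bound showing that the square root is actually lost in training.

That a sample Wasserstein loss can be minimized, in expectation, at the wrong law was pointed out in \cite{Bel}. The role of medians in this bias is discussed in \cite{SEKS}. Lemma \ref{lem:bias} below shows that the bias can be as large as the sampling error. For other losses, the suboptimality of minimum contrast estimators on large classes goes back to \cite{BM}.

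\subsection{Organization of the paper}
Section \ref{sec:results} states the results and comments on them. Section \ref{sec:proofs} contains the proofs. Section \ref{sec:weak} describes the limits of the results.

\section*{Notations and terminologies}
\begin{itemize}[label=$\circ$]
\item $|\cdot|$ is the Euclidean norm, $x^{(1)}$ is the first coordinate of $x$, and $e_1$ is the first basis vector. The Lebesgue measure on $\bX$ is $\lambda_\bX$.
\item $|\mu|_1$ is the total variation norm of a signed measure $\mu$. If $\mu$ has mass zero, $\|\mu\|$ is the supremum of $\int f\,d\mu$ over $1$-Lipschitz $f$. Thus $\cW(\mu,\nu)=\|\mu-\nu\|$ is the $1$-Wasserstein distance.
\item On $\bX\times\bY$, the norm $\|\cdot\|_\beta$ is defined in the same way from the metric $(\beta^2|x-x'|^2+|y-y'|^2)^{1/2}$.
\item The positive constants $c,C$ may change from line to line. They depend only on the dimensions unless stated otherwise. We write $a\sim b$ for $ca\le b\le Ca$.
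\end{itemize}

\section{Theoretical results}\label{sec:results}
\subsection{Setup}
Let $\bX=[0,1]^{\dX}$ and $\bY=[0,1]^{\dY}$, with $\dX\ge1$, $\dY\ge3$ and $D=\dX+\dY$. Let $\Lip_L$ be the set of kernels $Q:\bX\to\cP(\bY)$ such that $\cW(Q_x,Q_{x'})\le L|x-x'|$ for all $x,x'$.

\begin{hyp}\label{hyp}
The data $(X_m,Y_m)_{m=1}^M$ are i.i.d.\ with law $\xi\otimes P$, where $\xi\in\cP(\bX)$ and $P\in\Lip_1$.
\end{hyp}

The error of a kernel $Q$ and the worst-case risk of an estimator $\tilde P$ are
\[
\cE(Q)=\int_\bX\cW(P_x,Q_x)\,\xi(dx),\qquad \cR(\tilde P)=\sup_{\xi,P}\bE\,\cE(\tilde P),
\]
with the supremum taken over Assumption \ref{hyp}. Write $\hat\xi=\frac1M\sum_m\delta_{X_m}$ and $\hat\psi=\frac1M\sum_m\delta_{(X_m,Y_m)}$.

\begin{definition}
For $L,\beta\ge1$, the \emph{joint estimator} $\hat P^{L,\beta}$ is any measurable minimizer over $Q\in\Lip_L$ of
\[
\cJ(Q)=\|\hat\xi\otimes Q-\hat\psi\|_\beta=\Big\|\frac1M\sum_{m=1}^M\delta_{X_m}\otimes(Q_{X_m}-\delta_{Y_m})\Big\|_\beta .
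\]
\end{definition}
Such minimizers exist because $\Lip_L$ is compact for uniform convergence and $\cJ$ is jointly continuous in the kernel and the data. All the results below are for sufficiently large $M$.

\subsection{Results for a fixed weight}
The first theorem covers the joint estimator and all sufficiently accurate approximate minimizers. It is proved in Section \ref{sec:pf-fixed}.

\begin{theorem}\label{thm:fixed}
Fix $L,\beta\ge1$. There is $c_*>0$ such that every estimator $\tilde P$ satisfying
\begin{equation}\label{eq:near}
\tilde P\in\Lip_L\qquad\text{and}\qquad \cJ(\tilde P)\le\min_{Q\in\Lip_1}\cJ(Q)+c_*M^{-1/D}
\end{equation}
has risk
\[
\cR(\tilde P)\sim M^{-\frac1{2(\dX+\dY)}} .
\]
The lower bound is attained by a law under which $Y$ is independent of $X$ and $\xi$ has a density with values in $[c_*,1/c_*]$. The constants depend only on $\dX,\dY,L,\beta$.
\end{theorem}

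The density in this lower bound oscillates on a fine scale. When the model is exactly the class of true kernels, no irregularity of $\xi$ is needed. The proof is in Section \ref{sec:pf-uniform}.

\begin{proposition}\label{prop:uniform}
Fix $\beta\ge1$ and let $\xi=\lambda_\bX$. Then $\sup_{P\in\Lip_1}\bE\,\cE(\hat P^{1,\beta})\sim M^{-1/(2D)}$, with constants that may depend on $\beta$.
\end{proposition}

\subsection{Results for tuned weights and constraints}
We now let the weight depend on $M$, and put
\[
\varepsilon_\beta=(\beta^{\dX}/M)^{1/D}.
\]
The next two theorems are proved in Sections \ref{sec:pf-weight} and \ref{sec:pf-all}.

\begin{theorem}\label{thm:weight}
Fix $L\ge1$. Uniformly in $\beta\ge1$, with constants that may depend on $L$,
\[
\cR(\hat P^{L,\beta})\sim1\wedge\Big(\varepsilon_\beta+\sqrt{\varepsilon_\beta/\beta}\Big).
\]
In particular, the best order is attained at $\beta\sim M^{1/(2\dX+\dY)}$, and
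\[
\inf_{\beta\ge1}\cR(\hat P^{L,\beta})\sim M^{-\frac1{2\dX+\dY}} .
\]
\end{theorem}

\begin{theorem}\label{thm:all}
Uniformly in $L,\beta\ge1$,
\[
\cR(\hat P^{L,\beta})\ge c\,M^{-\frac1{\frac43\dX+\dY}}.
\]
If $L\ge\beta$, and in particular for the unweighted cost, then $\cR(\hat P^{L,\beta})\ge c\,M^{-1/(2D)}$.
\end{theorem}

\subsection{Comments on the convergence rate}
\textbf{Comparison with clustering.} Suppose that the density of $\xi$ is bounded above and below, and let $\check P$ be the nearest-neighbor estimator of \cite{BCJ}. Minimize $\int\cW(\check P_x,Q_x)\,dx$ over $Q\in\Lip_L$. By the triangle inequality, the minimizer has expected error $O(M^{-1/D})$. This uses the same model and the same data as Theorem \ref{thm:fixed}, so the loss of rate is due to the objective.

\textbf{Why dependence is invented.} Matching a kernel to the sampling noise creates random flows of mass in the feature space. A cost that is linear in the distance selects medians of these flows. Sample counts are skewed, so the medians need not have mean zero. The objective then rewards a systematic flow, and a Lipschitz kernel collects the reward by oscillating like $Q$ in the opening example.

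\textbf{Why dependence is erased.} Fitting the noise and following the true dependence on $x$ draw on the same Lipschitz constant. A true oscillation of amplitude and wavelength $h$ can be dropped at a cost of order $\beta h^2$. The freed part of the constant can lower the loss by an amount of order $\varepsilon_\beta$. The oscillation is thus lost when $h$ is below a small multiple of $\sqrt{\varepsilon_\beta/\beta}$.

\textbf{Why a large weight does not suffice.} As $\beta$ grows, the objective splits into local problems with about $\varepsilon_\beta^{-\dY}$ samples each. Their minimizers can be biased by an amount of order $\varepsilon_\beta$, and averaging over many local problems does not remove this bias.

\section{Proofs}\label{sec:proofs}
\subsection{Auxiliary notations and lemmas}
For signed measures $\mu,\mu'$ on $\bY$, the first of mass zero, we have
\begin{equation}\label{eq:moves}
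\|\delta_x\otimes\mu\|_\beta\le\|\mu\|\le C|\mu|_1,\qquad
\|(\delta_x-\delta_{x'})\otimes\mu'\|_\beta\le\beta|x-x'|\,|\mu'|_1 .
\end{equation}
A \emph{partition of unity at scale $\ell$} is a family $(\chi_u)$ of nonnegative functions with sum one, indexed by a grid of mesh $\sim\ell$, such that $\chi_u$ is $C/\ell$-Lipschitz and supported within $C\ell$ of $u$. If $\cW(Q_u,Q_{u'})\le\varrho$ for adjacent grid points, then $\sum_u\chi_uQ_u\in\Lip_{C\varrho/\ell}$.

The first lemma is the usual dyadic estimate \cite{Dud,FG}.

\begin{lem}\label{lem:dyadic}
Let $p\ge3$ and let $\mu$ be a random signed measure of mass zero on $[0,1]^p$. Suppose that $\sum_{A}\bE\mu(A)^2\le S$ for every finite Borel partition. Then, for $0<\Delta\le1$,
\[
\bE\|\mu\|\le C\big(\sqrt S\,\Delta^{1-p/2}+\Delta\,\bE|\mu|_1\big).
\]
The last term may be omitted if $\mu$ is supported on a fixed $\Delta$-separated set. In particular, $k$ independent random points $Z_i$ satisfy $\bE\|\sum_i(\delta_{Z_i}-\mathrm{Law}(Z_i))\|\le Ck^{1-1/p}$.
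\end{lem}
\begin{proof}
Move the mass in each dyadic cube of diameter just below $\Delta$ to one point of that cube. This costs at most $\Delta|\mu|_1$, and can be done at no cost in the separated case. Then merge the cubes one generation at a time. By the Cauchy--Schwarz inequality, generation $j$ costs at most $C2^{-j}\sqrt{2^{jp}S}$ in expectation. Sum over $j$. For the last claim take $S=k$ and $\Delta=k^{-1/p}$.
\end{proof}
Embedding $\bX$ in a cube of dimension $\dX+2$, we obtain
\begin{equation}\label{eq:xi}
\bE\,\cW(\hat\xi,\xi)\le CM^{-1/(\dX+2)}=o(M^{-1/D}).
\end{equation}

The next lemma gives all the upper bounds of Section \ref{sec:results}, since $\cE\le C$ always holds.

\begin{lem}\label{lem:upper}
If $\tilde P\in\Lip_L$ and $\cJ(\tilde P)\le\cJ(P)+\varepsilon_\beta$, then $\bE\,\cE(\tilde P)\le CL(\varepsilon_\beta+\sqrt{\varepsilon_\beta/\beta})$.
\end{lem}
\begin{proof}
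Put $r=\varepsilon_\beta/\beta\le1$. Partition $\bX$ into cubes of side $\sim r$ and move the mass over each cube to its center. Apply Lemma \ref{lem:dyadic} in each cube, conditionally on the features, and then Jensen's inequality. This gives
\[
\bE\cJ(P)\le C\beta r+C(Mr^{\dX})^{-1/\dY}\le C\varepsilon_\beta .
\]
Hence $\bE\|\hat\xi\otimes(\tilde P-P)\|_\beta\le C\varepsilon_\beta$.

Take a partition of unity at scale $\sqrt r$. Let $f_u$ be a $1$-Lipschitz function, bounded by $C$, with $\int f_u\,d(\tilde P_u-P_u)=\cW(\tilde P_u,P_u)$. The function $\Phi(x,y)=\sum_u\chi_u(x)f_u(y)$ is $(1+C/(\beta\sqrt r))$-Lipschitz for the weighted metric, and
\[
\int\Phi(x,\cdot)\,d(\tilde P_x-P_x)\ge\cW(\tilde P_x,P_x)-CL\sqrt r .
\]
Integration against $\hat\xi$ proves the claim with $\hat\xi$ in place of $\xi$. Since $x\mapsto\cW(\tilde P_x,P_x)$ is $2L$-Lipschitz, \eqref{eq:xi} completes the proof.
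\end{proof}

Two of the lower bounds place a signal on the points $y_-=\frac12e_1$ and $y_+=e_1$. Define
\[
\zeta_h(x)=\dist(x^{(1)},2h\bZ)-\tfrac h2,\qquad f_*(y)=(y^{(1)}-\tfrac12)_+ .
\]
Let $[\mu]_\Delta$ be the supremum of $\int\phi\,d\mu$ over $1$-Lipschitz $\phi$ that satisfy $|\phi|\le\Delta$ and vanish on $\{y^{(1)}\ge\frac12\}$.

\begin{lem}\label{lem:signal}
Let $\mu$ and $\mu_x$ be signed measures of mass zero on $\bY$.
\begin{enumerate}[label=(\roman*)]
\item $[\mu]_\Delta+|\int f_*\,d\mu|\le\|\mu\|$.
\item If $x$ ranges over a $2\Delta/\beta$-separated set, then $\|\sum_x\delta_x\otimes\mu_x\|_\beta\ge\sum_x[\mu_x]_\Delta$.
\item Suppose that $\xi$ is the sum of a nonnegative measure, its translate by $he_1$, and a nonnegative measure of mass at most $Ch$. Then $\|\zeta_h\xi\otimes(\delta_{y_+}-\delta_{y_-})\|_\beta\le C\beta h^2$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), the functions $\phi\pm f_*$ are $1$-Lipschitz on each of the two half-cubes, hence on $\bY$. For (ii), any choice of admissible $\phi_x$ makes $(x,y)\mapsto\phi_x(y)$ a $1$-Lipschitz function for the weighted metric. For (iii), use $\zeta_h(x+he_1)=-\zeta_h(x)$, $|\zeta_h|\le h$ and \eqref{eq:moves}.
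\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{sec:pf-fixed}
We prove a more general statement, which will also be used for Theorem \ref{thm:all}.

\begin{proposition}\label{prop:drift}
Let $1\le L_0\le L$ and $\beta\ge1$. Put $\Lambda=L\vee\beta$, $K=\Lambda/L_0$ and $r=(M\Lambda^{\dY})^{-1/D}$. Suppose that $M$ exceeds a constant depending only on the dimensions, and that
\begin{equation}\label{eq:range}
MK^{-2}\Lambda^{-\dX}\ge M^{1/(2D)}\vee K^{2D}.
\end{equation}
Then there is a product law $\xi\otimes\pi$ under which the following holds with probability at least $3/4$. There is $Q^*\in\Lip_{L_0}$ such that, for every $Q\in\Lip_L$,
\[
\cJ(Q)\le\cJ(Q^*)+c\beta rK^{-2}\qquad\Longrightarrow\qquad\cE(Q)\ge cK^{-1}\sqrt{L_0r}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a flow problem on three edges.} For real $a,a'$ put
\[
z=\med(a,0,-a'),\qquad\Gamma=|z-a|+|z|+|z+a'| .
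\]
Then $\Gamma$ is the least cost of removing charges $a,a'$ from the two inner vertices of a path with three unit edges, when its two ends absorb any amount. The optimal flows through the edges are $z-a$, $z$ and $z+a'$. The subdifferential of $\Gamma$ as a function of $z$ contains $[-1,1]$ at the median. So for each $V\in\{-1,1\}$ there are $s_1,s_2,s_3\in[-1,1]$ with
\begin{equation}\label{eq:slopes}
s_1+s_2+s_3=V,\qquad s_1(z-a)+s_2z+s_3(z+a')=\Gamma .
\end{equation}

Now let $a=q-\mathrm{Poisson}(q)$ and $a'=q'-\mathrm{Poisson}(q')$ be independent. Since $z=a_+\wedge a'_--a_-\wedge a'_+$, for $(q,q')=(1,\frac12)$ we get
\[
\bE z=e^{-1}\big(1-\tfrac54e^{-1/2}\big)-\tfrac12e^{-1/2}(1-2e^{-1})=:j_A=0.0088\ldots
\]
For $(q,q')=(\frac12,\frac14)$ we get
\[
\bE z=\tfrac12e^{-1/2}(1-e^{-1/4})-\tfrac14e^{-1/4}(1-e^{-1/2})=:-j_B=-0.0095\ldots
\]
The two mean flows have opposite signs although $q/q'$ is the same. Exchanging $a$ and $a'$ changes the sign of $z$ and preserves $\Gamma$.

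\emph{Step 2: the law of the data.} We will fix a small $\eta>0$ and then a much smaller $\theta>0$, both depending only on the dimensions. Until Step 6, the constants $c,C$ do not depend on $\eta,\theta$. Put
\[
n=\big\lceil(\theta^{\dX+4}MK^{-2}\Lambda^{-\dX})^{1/D}\big\rceil,\quad N=n^{\dY},\quad I=\lceil\Lambda n/\theta\rceil,\quad\ell=\frac1{3I},\quad g=\beta\ell .
\]
By \eqref{eq:range}, $n$ grows at least like a fixed power of $M$.

Choose $\frac1{4n}$-separated sets $A\subset[0,\frac14]^{\dY}$ and $B\subset[\frac34,1]^{\dY}$, with $N$ and $\lfloor Nj_A/j_B\rfloor$ points respectively. Let $y_0$ be the center of $\bY$. Let $\mq$ give mass $1$ to each point of $A$, mass $\frac12$ to each point of $B$, and mass $N$ to $y_0$. Put $k=\mq(\bY)\sim N$ and $\pi=\mq/k$. Define $H$ and $b$ by
\[
I^{\dX}\big(H+\tfrac32\big)k=M,\qquad b=\big\lceil\theta^{-1}(HL_0\ell)^{-1/2}\big\rceil .
\]
Substitution gives
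\begin{equation}\label{eq:par}
H\sim\theta^{-4}K^2,\qquad\Lambda\ell n\le\theta,\qquad\frac1{n\sqrt H}\sim\theta L_0\ell .
\end{equation}
Moreover, $HL_0\ell\sim\theta^{-3}K/n\to0$ by \eqref{eq:range}. Hence $b\to\infty$ and $b/(3I)\le gb\le C\sqrt{L_0\ell}\to0$. These limits, and all $o(\cdot)$ terms below, are uniform in $L_0,L,\beta$.

Divide $\bX$ into $I^{\dX}$ cubic \emph{cells} of side $3\ell$, indexed by their lowest corners $u$, and put $u^\pm=u\pm3\ell e_1$. Cell $u$ contains the three \emph{sites} $u_i=u+i\ell e_1$, $i=0,1,2$. Along the first coordinate, group the cells into consecutive \emph{runs} of $b$ cells, the last run possibly shorter. Give the runs alternating signs $\sigma_u=\pm1$. Set
\[
(\gamma_{u_0},\gamma_{u_1},\gamma_{u_2})=
\begin{cases}(H,1,\frac12),&\sigma_u=1,\\(H,\frac12,1),&\sigma_u=-1,\end{cases}
\qquad\xi=\frac kM\sum_{\text{sites }x}\gamma_x\delta_x .
\]

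\emph{Step 3: a typical event.} Let $\mN_x$ be the counting measure of the targets observed at site $x$, and let $n_x$ be its mass. In this step only, the sample size is Poisson with mean $M$; all expectations in the proof refer to this model. The counts $\mN_x(y)$ are then independent Poisson variables with means $\gamma_x\mq(y)$. For a cell $u$ and $y\in A\cup B$, apply Step 1 with
\[
a=\gamma_{u_1}\mq(y)-\mN_{u_1}(y),\qquad a'=\gamma_{u_2}\mq(y)-\mN_{u_2}(y),\qquad
V=\begin{cases}-\sigma_u,&y\in A,\\\sigma_u,&y\in B.\end{cases}
\]
Thus $\bE[-Vz]$ equals $j_A$ on $A$ and $j_B$ on $B$. Also $|\sum_y\bE z|\le1$, and $\bar\Gamma=\sum_y\bE\Gamma\le CN$ does not depend on $u$. We also regard $a,a',z$ as signed measures on $A\cup B$.

Fix a smooth $\tau:[0,1]\to[0,1]$ that vanishes near the endpoints and equals $1$ on $[\eta,1-\eta]$. Put $\tau_u=\tau(i/b)$ if $u$ is the $i$-th cell of a complete run, and $\tau_u=0$ otherwise. When $\tau_u\ne0$, define
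\[
v_u(y)=(z+a')\,\mathbf 1\big\{2|z+a'|\le\mN_u(y)\wedge\mN_{u^+}(y)\big\},\qquad
w_u=\tau_u\big(v_u-v_u(A\cup B)\delta_{y_0}\big).
\]
Put $w_u=0$ for all other $u$, including those outside the grid.

We claim that, with probability $1-O(1/M)$, the following hold for all sites and cells:
\begin{gather}
|n_x-\gamma_xk|+|\mN_x(y_0)-\gamma_xN|+\|\mN_x-n_x\pi\|\le C\sqrt{\gamma_x}\,N/n,\qquad|\mN_x-n_x\pi|_1\le C\sqrt{\gamma_x}\,N,\label{eq:E1}\\
\sum_y\Gamma\le\bar\Gamma+N/n,\qquad\sum_y\big(\Gamma-Vz+\tfrac13V(a-a')\big)\ge\bar\Gamma+j_AN-N/n,\label{eq:E2}\\
\|w_u-\bE w_u\|\le CN/n,\qquad|w_u-(z+a')|_1\le CN(1/H+1/n)\ \text{ if }\tau_u=1.\label{eq:E3}
\end{gather}
First consider the expectations of the left sides. The norms $\|\cdot\|$ are bounded by Lemma \ref{lem:dyadic}. For the last bound, Chebyshev's inequality and the independence of the sites give $\bE|v_u(y)-(z+a')|\le C/H$, while $\bE|\sum_y(z+a')|\le C\sqrt N$. The other expectations are immediate.

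Next, each left side is a $C$-Lipschitz function, for the $\ell^1$ norm, of $O(N)$ independent random vectors. Here we write $\mN_x(y_0)$ as a sum of $N$ independent Poisson variables. The centered $L^p$ norms of the vectors are at most $C_ps$, where $s=\sqrt{\gamma_x}$ in \eqref{eq:E1} and $s=1$ otherwise. Burkholder's inequality for the Doob martingale bounds the centered $L^p$ norm of the function by $C_ps\sqrt N$. As $\dY\ge3$, a deviation of $sN/n$ has probability at most $C_pn^{-p/2}$. A union bound with $p$ large proves the claim.

The Poisson sample size equals $M$ with probability at least $c/\sqrt M$. So \eqref{eq:E1}--\eqref{eq:E3} hold for the original sample with probability $1-o(1)$. We work on this event from now on.

\emph{Step 4: accurate kernels have a large loss.} Let $\omega(y)=(-1)\vee(3-6y^{(1)})\wedge1$. Let $\Psi(x)$ be the continuous function of $x^{(1)}$ that vanishes at $0$ and has slope $\sigma_u\beta/3$ on cell $u$. Then $|\Psi|\le gb$. For $y\in A\cup B$, use \eqref{eq:slopes} to define
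\[
\phi_{u_1}(y)=-g(s_1-V/3),\qquad\phi_{u_2}(y)=g(s_3-V/3).
\]
Extend these functions to $\bY$ by means of the disjoint tents $(1-8n|\cdot-y|)_+$. They are bounded by $4g/3$ and are $Cgn$-Lipschitz. Finally put
\[
\phi_{u_0}=-\frac{n_{u_1}\phi_{u_1}+n_{u_2}\phi_{u_2}}{n_{u_0}},\qquad\Phi(x,y)=\Psi(x)\omega(y)+\phi_x(y).
\]

We check that $\Phi$ is $(1+C\theta)$-Lipschitz on $\{\text{sites}\}\times\bY$ for the weighted metric. Its Lipschitz constant in $y$ is at most $C(gb+gn)\le C\theta$. Since $|\phi_{u_0}|\le Cg/H\le C\theta g$, it suffices to show that $\Phi(\cdot,y)$ is $\beta$-Lipschitz when the terms $\phi_{u_0}$ are left out. For $y\in A\cup B$, its increments along the three edges from $u$ to $u^+$ are $-gs_1,-gs_2,-gs_3$. For other $y$, they are convex combinations of such values with $g\sigma_u\omega(y)/3$. This handles sites on the same line parallel to $e_1$. For sites on different lines, the transversal distance $d_\perp$ is at least $3\ell$, and the difference is at most
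\[
\tfrac13\beta|x^{(1)}-x'^{(1)}|+\tfrac89\beta d_\perp\le\beta|x-x'| .
\]

Let $Q\in\Lip_L$. We integrate $\Phi$ against $\sum_x\delta_x\otimes(n_xQ_x-\mN_x)$, writing
\[
n_xQ_x-\mN_x=n_x(Q_x-\pi)+(n_x\pi-\mN_x).
\]
In each cell, the choice of $\phi_{u_0}$ and \eqref{eq:par} give
\[
\sum_{i=0}^2n_{u_i}\int\phi_{u_i}\,d(Q_{u_i}-\pi)=\sum_{i=1}^2n_{u_i}\int\phi_{u_i}\,d(Q_{u_i}-Q_{u_0})\ge-CNgnL\ell\ge-C\theta gN .
\]
By \eqref{eq:slopes}, $\phi_{u_1}a+\phi_{u_2}a'=g(\Gamma-Vz+\frac13V(a-a'))$ on $A\cup B$. Hence \eqref{eq:E1} and \eqref{eq:E2} give
\[
\sum_{i=0}^2\int\phi_{u_i}\,d(n_{u_i}\pi-\mN_{u_i})\ge g(\bar\Gamma+j_AN-C\theta N).
\]
The integral of $\Psi\omega$ against the terms $n_x\pi-\mN_x$ of one cell is at most $CgbN\sqrt H/n\le CgN\sqrt{HL_0\ell}=o(gN)$ in absolute value. Its integral against all the terms $n_x(Q_x-\pi)$ is at most $CgbM\cE(Q)$ in absolute value, because $n_x\le2M\xi(x)$. Altogether,
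\begin{equation}\label{eq:low}
M\cJ(Q)\ge I^{\dX}g(\bar\Gamma+j_AN-C\theta N)-CgbM\cE(Q).
\end{equation}

\emph{Step 5: a kernel with a smaller loss.} Let $\mS_u=\sum_i\mN_{u_i}$, with mass $S_u\sim HN$, and define
\[
Q^*_u=\frac{\mS_u+w_u-w_{u^-}}{S_u}.
\]
This measure has mass one. It is nonnegative on $A\cup B$ because of the truncation in $v_u$. It is nonnegative at $y_0$ because $|w_u|_1\le CN$ and $\mN_u(y_0)\ge HN/2$.

Put $\bar Q_u=\pi+(\bE w_u-\bE w_{u^-})/\bE S_u$. By \eqref{eq:E1}, \eqref{eq:E3} and \eqref{eq:par},
\[
\|Q^*_u-\bar Q_u\|\le\frac C{n\sqrt H}\le C\theta L_0\ell .
\]
Moreover, $\bE w_u$ is $\tau_u$ times a measure of total variation at most $CN$ that depends only on $\sigma_u$. Since $\tau$ is smooth and vanishes near the endpoints, adjacent cells satisfy
\[
\|\bar Q_u-\bar Q_{u'}\|\le\frac{C_\eta}{b^2H}\le C_\eta\theta^2L_0\ell .
\]
Take a partition of unity at scale $\ell$ with $\chi_u=1$ on the three sites of cell $u$. For small $\theta$, the kernel $Q^*=\sum_u\chi_uQ^*_u$ belongs to $\Lip_{L_0}$.

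Put $\tilde a=n_{u_1}Q_u^*-\mN_{u_1}$ and $\tilde a'=n_{u_2}Q_u^*-\mN_{u_2}$. Along a line parallel to $e_1$, the partial sums of $n_xQ_x^*-\mN_x$ up to $u_0,u_1,u_2$ are $w_u-\tilde a'-\tilde a$, $w_u-\tilde a'$ and $w_u$. The last partial sum on the line is zero. Summation by parts and \eqref{eq:moves} yield
\[
M\cJ(Q^*)\le g\sum_u\big(|w_u-\tilde a'-\tilde a|_1+|w_u-\tilde a'|_1+|w_u|_1\big).
\]
By \eqref{eq:E1}, $|Q_u^*-\pi|_1\le C/\sqrt H$, and so $|\tilde a-a|_1+|\tilde a'-a'|_1\le C\theta N$. Every summand is therefore at most $CN$. When $\tau_u=1$, it is at most $\bar\Gamma+C\theta N$ by \eqref{eq:E2} and \eqref{eq:E3}. The proportion of cells with $\tau_u\neq1$ is at most $2\eta+o(1)$. Thus
\begin{equation}\label{eq:up}
M\cJ(Q^*)\le I^{\dX}g(\bar\Gamma+C\eta N).
\end{equation}

\emph{Step 6: conclusion.} Fix $\eta$ and $\theta$ so small that \eqref{eq:low} and \eqref{eq:up} give
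\[
\cJ(Q)-\cJ(Q^*)\ge\frac{cg}H-Cgb\,\cE(Q).
\]
Now $H\sim K^2$, $\ell\sim r$, and $1/(bH)\sim K^{-1}\sqrt{L_0r}$. The proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The upper bound is Lemma \ref{lem:upper}. For the lower bound, let the constants depend on $L,\beta$ and apply Proposition \ref{prop:drift} with $L_0=1$. Then $\ell\sim r\sim M^{-1/D}$.

It remains to give the features a density. Fix a small $t>0$. Independently for each $m$, draw $X'_m$ uniformly from the cell of $X_m$ with probability $t$, and uniformly from $X_m+[0,t\ell]^{\dX}$ otherwise. All cells have the same mass, so $X'_m$ has a density between $t$ and $Ct^{-\dX}$. It is independent of $Y_m$. Let $\cJ'$ and $\cE'$ be the objective and the error for the new data. Then
\[
\bE\sup_{\Lip_L}|\cJ'-\cJ|\le(2\beta+L)\,\bE|X_1-X_1'|\le Ct\ell,\qquad\sup_{\Lip_L}|\cE'-\cE|\le C\ell .
\]
Take $t$ and $c_*$ small. By Markov's inequality, with probability at least $1/2$, the event of Proposition \ref{prop:drift} holds and every kernel satisfying \eqref{eq:near} for $\cJ'$ satisfies the premise of its implication. Such a kernel has $\cE'\ge c\sqrt\ell-C\ell\ge cM^{-1/(2D)}$.
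\end{proof}

\subsection{Proof of Proposition \ref{prop:uniform}}\label{sec:pf-uniform}
\begin{proof}
By Lemma \ref{lem:upper}, only the lower bound is needed. Let $\alpha>0$ be small. The constants may depend on $\beta$ but not on $\alpha$. Put $\varepsilon=(\alpha M)^{-1/D}$ and $h=\alpha\sqrt\varepsilon$. Let $\pi$ be uniform on $U=[0,\frac14]^{\dY}$, and define $P\in\Lip_1$ by
\[
P_x=\alpha\pi+\tfrac{1-\alpha}2(\delta_{y_-}+\delta_{y_+})+2\zeta_h(x)(\delta_{y_+}-\delta_{y_-}).
\]

We first bound the minimal loss. Partition $\bX$ into cubes with centers $u$ and side $\ell\sim C_1\alpha^{\dY/D}\varepsilon$, where $C_1$ is a large constant. Let $\hat\pi_u$ be the empirical law of the targets in $U$ whose features lie in cube $u$. Lemma \ref{lem:dyadic} and the Chernoff and McDiarmid inequalities show that, with probability $1-o(1/M)$,
\[
\max_u\|\hat\pi_u-\pi\|\le C(\alpha M\ell^{\dX})^{-1/\dY}\le C\ell/(C_1\alpha).
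\]
Let $(\chi_u)$ be the multilinear hat functions, continued constantly up to the boundary, so that $\int\chi_u\,d\lambda_\bX=\ell^{\dX}$. On the above event,
\[
Q^*=\alpha\sum_u\chi_u\hat\pi_u+\tfrac{1-\alpha}2(\delta_{y_-}+\delta_{y_+})\in\Lip_1 .
\]
Compare $\hat\psi$ with $\lambda_\bX\otimes Q^*$ on $1$-Lipschitz functions that vanish at the origin. Their parts over $U$ are both within $C\alpha\ell+o(\varepsilon)$ of $\alpha\ell^{\dX}\sum_u\delta_u\otimes\hat\pi_u$ in expectation, since the cube counts contribute $O((M\ell^{\dX})^{-1/2})=o(\varepsilon)$. Their parts over $\{y_-,y_+\}$ differ by at most $Ch^2+o(\varepsilon)$, by Lemma \ref{lem:signal}(iii) and the argument for \eqref{eq:xi}. Using \eqref{eq:xi} to replace $\lambda_\bX$ by $\hat\xi$, we see that $Q=\hat P^{1,\beta}$ satisfies
\begin{equation}\label{eq:u1}
\bE\|\lambda_\bX\otimes Q-\hat\psi\|_\beta\le C\alpha^{1+\dY/D}\varepsilon+o(\varepsilon).
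\end{equation}

Next, let $Z$ be the set of data points with $X_m^{(1)}\in[\frac14,\frac34]$ and $Y_m\in U$. For a small constant $c_1$, put $\Phi=(c_1\varepsilon-\dist(\cdot,Z))_+$ and $\Phi^+(x,y)=\Phi(x+\varepsilon e_1,y)$. A data point over $U$, shifted by $\varepsilon e_1$, lies within $c_1\varepsilon$ of another such point with probability at most $Cc_1^D$. Therefore
\begin{equation}\label{eq:u2}
\bE\int(\Phi-\Phi^+)\,d\hat\psi\ge\alpha c_1\varepsilon\big(\tfrac12-Cc_1^D\big)\ge c\alpha\varepsilon .
\end{equation}
Put $q(x)=\int f_*\,dQ_x$. By Lemma \ref{lem:signal}(i),
\[
\int(\Phi-\Phi^+)\,d(\lambda_\bX\otimes Q)\le\int_{x^{(1)}\ge\varepsilon}\big(\varepsilon-|q(x)-q(x-\varepsilon e_1)|\big)\,dx .
\]
Up to an additive constant, $q$ is within $\cE(Q)$ of $\zeta_h$ in $L^1(\lambda_\bX)$. Telescope over $j=\lceil\alpha^2h/\varepsilon\rceil$ steps. The function $\zeta_h$ changes by $j\varepsilon$ over these steps, except from a set of starting points of measure at most $C\alpha^2$. So the last integral is at most $C\alpha^2\varepsilon+2\cE(Q)/j$.

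Since $\Phi-\Phi^+$ is $2$-Lipschitz, \eqref{eq:u1} and \eqref{eq:u2} now give $\bE\,\cE(Q)\ge c\alpha j\varepsilon\ge c\alpha^3h$ for a small fixed $\alpha$. This has the required order.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weight}}\label{sec:pf-weight}
We need two lemmas on the unconditional loss. We write $\hat\mu_n$ for the empirical measure of $n$ independent samples from $\mu$.

\begin{lem}\label{lem:bias}
There is $\kappa\in(0,1]$ with the following property. For every large $n$ that is a $\dY$-th power, there are $\mu,\mu'\in\cP(\bY)$ with
\[
\|\mu-\mu'\|\le n^{-1/\dY},\qquad\bE\|\hat\mu_n-\mu'\|\le\bE\|\hat\mu_n-\mu\|-2\kappa n^{-1/\dY}.
\]
\end{lem}
\begin{proof}
Multiply lengths by $n^{1/\dY}$ and masses by $n$. Let $R$ be a large constant. Perturb the centers of the $n$ unit cubes by less than $1/10$, periodically with period $\lceil10R\rceil$ and otherwise generically. Then no three nearby centers are collinear. By periodicity there is $\gamma=\gamma(R)\in(0,1)$ such that
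\begin{equation}\label{eq:strict}
|z-z'|+|z'-z''|\ge|z-z''|+\gamma
\end{equation}
whenever $z,z''\ne z'$ are centers within $R+1$ of the center $z'$. Put $s=\gamma/10$ and $p=1/50$. Let $\mu'$ give mass $1$ to each center $z$. Let $\mu$ give mass $1-p$ to $z$ and mass $p$ to its \emph{satellite} $z+se_1$. The first claim is clear.

Consider an optimal plan from $\mu$ to $\hat\mu_n$. By Lemma \ref{lem:dyadic} and Markov's inequality, the expected mass moved farther than $R$ is at most $Cn/R$. No pair $\{z',z'+se_1\}$ can both import and export mass over distances at most $R$. Otherwise, exchanging the two destinations would save at least $\gamma-4s>0$ per unit mass, by \eqref{eq:strict}.

Call a pair good if it has a sample at its center and none at its satellite. The probability of this tends to $e^{-p}-e^{-1}>3/5$. A good pair imports at least as much as it exports. Its exports are therefore bounded by the mass that it imports or exports over distances greater than $R$. The mass of its satellite that is not exported goes to its own center.

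Let $m_1$ be the total mass moved from satellites to their own centers. For large $R$, we have shown that
\[
\bE m_1\ge\tfrac35pn-Cn/R\ge\tfrac{11}{20}pn .
\]
Now move every source from its satellite to its center, keeping the destinations. This gives a plan from $\mu'$ to $\hat\mu_n$. The cost changes by at most $-sm_1+s(pn-m_1)$, whose expectation is at most $-spn/10$. Take $\kappa=sp/20$.
\end{proof}

The next lemma turns this bias into an exchange rate between the loss and the distance from the true law.

\begin{lem}\label{lem:site}
For every $\eta\in(0,1)$ there are integers $n,T_0\ge2$ and a number $c_\eta>0$ with the following property. For every integer $t\ge1$, put $\Delta=1/(2t)$, $k=nt^{\dY}$ and $\rho=c_\eta\Delta$. Then there are laws $\pi,\pi^*$ on $[0,\frac12]^{\dY}$ and a number $G\in[0,C\rho]$, with $C$ independent of $\eta$, such that
\begin{equation}\label{eq:sa}
\|\pi-\pi^*\|\le\rho,\qquad\bE\|\hat\pi_k-\pi^*\|\le G+\eta\rho .
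\end{equation}
Moreover, for $T\ge T_0$ independent copies $\hat\pi^1,\dots,\hat\pi^T$ of $\hat\pi_k$,
\begin{equation}\label{eq:sb}
\bE\inf_{\nu}\Big(\frac1T\sum_{i=1}^T[\nu-\hat\pi^i]_\Delta+\kappa[\nu-\pi]_\Delta\Big)\ge G+(\kappa-\eta)\rho,
\end{equation}
where the infimum is over all finite nonnegative measures on $\bY$.
\end{lem}
\begin{proof}
Take $\mu$ from Lemma \ref{lem:bias}. Let $\mu^*$ minimize $\bE\|\hat\mu_n-\nu\|+\kappa\|\nu-\mu\|$ over $\nu\in\cP(\bY)$. Let $v$ be the minimum, and put $\rho_n=\|\mu^*-\mu\|$. The triangle inequality and a comparison with $\mu'$ give
\[
\bE\|\hat\mu_n-\mu\|-\rho_n\le v\le\bE\|\hat\mu_n-\mu\|-\kappa n^{-1/\dY}.
\]
Hence $\rho_n\ge\kappa n^{-1/\dY}$ and $v\le C\rho_n$.

Let $v_T$ be the same minimum with the expectation replaced by an average over $T$ independent copies $\hat\mu^i$ of $\hat\mu_n$. The functions being averaged are $1$-Lipschitz on the compact space $\cP(\bY)$, so $\bE v_T\to v$ as $T\to\infty$. The minimax theorem provides $1$-Lipschitz functions $\phi_0,\dots,\phi_T$ which, after adding constants, are bounded by $C$ and satisfy
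\begin{equation}\label{eq:dual}
\frac1T\sum_{i=1}^T\phi_i+\kappa\phi_0\ge0,\qquad-\frac1T\sum_{i=1}^T\int\phi_i\,d\hat\mu^i-\kappa\int\phi_0\,d\mu=v_T .
\end{equation}
Extend them to $\bR^{\dY}$ by composing with the nearest-point projection onto $\bY$.

Tile $[0,\frac12]^{\dY}$ by $t^{\dY}$ cubes of side $\Delta$. Let $\epsilon<1/4$ be small. In the tile with center $y_c$, place copies of $\mu$ and $\mu^*$ by the map $y\mapsto y_c+\epsilon\Delta y$. Averaging over the tiles defines $\pi$ and $\pi^*$. Put
\[
\rho=\epsilon\Delta\rho_n,\qquad G=\epsilon\Delta\,\bE\|\hat\mu_n-\mu^*\|,
\]
so that $\|\pi-\pi^*\|\le\rho$ and $G+\kappa\rho=\epsilon\Delta v\le C\rho$.

Suppose first that each empirical measure has exactly $n$ independent samples in every tile. Then \eqref{eq:sa} holds without the term $\eta\rho$. To obtain \eqref{eq:sb}, replace the functions from \eqref{eq:dual} for each tile by $\epsilon\Delta\,\phi_i((y-y_c)/(\epsilon\Delta))$. Multiply them by a common $C/\Delta$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $y_c+\epsilon\Delta\bY$ and to $0$ outside the tile. Sum over the tiles. The resulting functions are $(1+C\epsilon)$-Lipschitz, are bounded by $\Delta$, and vanish on $\{y^{(1)}\ge\frac12\}$. They still satisfy the inequality in \eqref{eq:dual}. Testing with them bounds the left side of \eqref{eq:sb} below by $\epsilon\Delta\,\bE v_T/(1+C\epsilon)$.

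Finally, couple such a stratified sample with an i.i.d.\ sample by sharing as many points as possible in each tile. The difference of the two empirical measures has expected total variation at most $n^{-1/2}$. Move it to the tile centers and apply Lemma \ref{lem:dyadic}. This shows that its expected norm is at most $C\Delta n^{-1/2}\le C\epsilon^{-1}n^{1/\dY-1/2}\rho$. Choose $\epsilon$ small, then $n$ large, and then $T_0$ large.
\end{proof}

We now prove the two terms of the lower bound separately.

\begin{proposition}\label{prop:bias}
Uniformly in $L,\beta\ge1$, we have $\cR(\hat P^{L,\beta})\ge c(1\wedge\varepsilon_\beta)$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:site} with $\eta=\kappa/4$ and $t=t_0\vee\lceil1/\varepsilon_\beta\rceil$, where $t_0$ is a large constant. Then $\rho\sim1\wedge\varepsilon_\beta$ and $k/M\to0$. With $S=\lfloor M/k\rfloor$, we have $S+1\le(t\beta)^{\dX}$. So $\bX$ contains $S+1$ sites that are $2\Delta/\beta$-separated. Let $\xi$ give mass $k/M$ to each of the first $S$ sites and the remaining mass to the last one. Let $P_x=\pi$ for all $x$.

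Consider the constant kernels $\pi$ and $\pi^*$. Adding or deleting samples so that each of the first $S$ sites has exactly $k$ changes their losses by at most $Ck^{-1/2}$ in expectation. Deleting the last site changes them by at most $\frac kM(\rho+Ck^{-1/\dY})=o(\rho)$. After these changes, bound the loss of $\pi^*$ above by \eqref{eq:moves} and \eqref{eq:sa}. Bound the loss of $\pi$ below by Lemma \ref{lem:signal}(ii) and \eqref{eq:sb} with $\nu=\pi$. We obtain
\[
\bE[\cJ(\pi)-\cJ(\pi^*)]\ge\kappa\rho/2-Ck^{-1/2}-o(\rho).
\]
On the other hand,
\[
\cJ(\pi)-\cJ(\pi^*)\le\cJ(\pi)-\cJ(\hat P^{L,\beta})\le\cE(\hat P^{L,\beta})+C|\hat\xi-\xi|_1,
\]
and $\bE|\hat\xi-\xi|_1\le2k^{-1/2}$. Since $\dY\ge3$, the ratio $k^{-1/2}/\rho$ is as small as we wish for large $t_0$.
\end{proof}

\begin{proposition}\label{prop:erase}
For each $L\ge1$ there are $\beta_0,c_2,c_3>0$ such that $\cR(\hat P^{L,\beta})\ge c_3\sqrt{\varepsilon_\beta/\beta}$ whenever $\beta\ge\beta_0$ and $\beta\varepsilon_\beta\le c_2$.
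\end{proposition}
\begin{proof}
We choose $\eta$ small in terms of $L$, then $\beta_0$ large, and then $c_2$ small. The constants $C$ do not depend on $\eta$ or $L$. Those implicit in $\sim$ may depend on both.

\emph{Step 1: the law of the data.} Apply Lemma \ref{lem:site}, with $t$ to be chosen, and put $\ell=\rho/(2L)$ and $I=\lfloor1/(2\ell)\rfloor$. The points $u\in2\ell\{0,\dots,I-1\}^{\dX}$ are called \emph{anchors}. Write $u'=u+\ell e_1$ and $u^+=u+2\ell e_1$. Within distance $\eta\ell/L$ of each $u'$, place the same pattern of $T$ points of $\bX$, called \emph{probes}. Since $\ell/\Delta$ does not depend on $t$, we can take $T\sim\beta^{\dX}$, independent of $t$ and at least $T_0$, with all anchors and probes $2\Delta/\beta$-separated.

Give each probe $\xi$-mass $2k/M$. Their total mass is $\alpha=2kTI^{\dX}/M\sim(t\varepsilon_\beta)^D$. As $\varepsilon_\beta$ is small, we can choose $t\sim1/\varepsilon_\beta$ with $\alpha\in[\frac14,\frac12]$. The anchors share the remaining mass equally. Put $b=\lfloor\sqrt{\eta/(\beta\ell)}\rfloor$ and $h=2\ell b$. For small $c_2$, the integers $t,I,b$ are large and $h$ is small. Moreover,
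\[
h\sim\sqrt{\varepsilon_\beta/\beta},\qquad\beta h^2\le2\eta\rho .
\]
Define $P\in\Lip_1$ by
\[
P_x=\tfrac12\pi+\tfrac14(\delta_{y_-}+\delta_{y_+})+\zeta_h(x)(\delta_{y_+}-\delta_{y_-}).
\]

At each probe $x$, add or delete samples from the component $\pi$ until there are exactly $k$. Call their empirical law $\hat\pi^x$; these laws are independent copies of $\hat\pi_k$. Put $P^0_x=P_x+\frac12(\hat\pi^x-\pi)$ at probes and $P^0_x=P_x$ at anchors, and let $\cJ^0(Q)=\|\xi\otimes(Q-P^0)\|_\beta$. The counts of the three components at a probe have standard deviations $O(\sqrt k)$. Each anchor has at least $2kT$ samples on average. By Lemma \ref{lem:dyadic},
\begin{equation}\label{eq:ideal}
\bE\sup_Q|\cJ(Q)-\cJ^0(Q)|\le Ck^{-1/2}+C(kT)^{-1/\dY}\le\eta\rho .
\end{equation}

\emph{Step 2: a kernel that omits the signal.} Let $\tau(x)=\dist(x^{(1)},2\ell\bZ)/\ell$ and
\[
Q^*_x=\tfrac12\big((1-\tau(x))\pi+\tau(x)\pi^*\big)+\tfrac14(\delta_{y_-}+\delta_{y_+}).
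\]
Its Lipschitz constant is at most $\rho/(2\ell)=L$. We have $\tau=0$ at anchors and $\tau\ge1-\eta$ at probes. By \eqref{eq:sa} and Lemma \ref{lem:signal}(iii),
\begin{equation}\label{eq:e-up}
\bE\cJ^0(Q^*)\le\tfrac12\alpha G+C\eta\rho+C\beta h^2\le\tfrac12\alpha G+C\eta\rho .
\end{equation}

\emph{Step 3: following the signal increases the loss.} Let $Q=\hat P^{L,\beta}$. For an anchor $u$ put $q_u=\int f_*\,dQ_u$ and $B_u=[Q_u-\frac12\pi]_\Delta$. Suppose that $u^+$ is also an anchor. Apply Lemma \ref{lem:signal}(i) to $Q_{u'}-Q_u$ and $Q_{u'}-Q_{u^+}$ and average. This gives
\[
[Q_{u'}-\tfrac12\pi]_\Delta\le L\ell+\tfrac12(B_u+B_{u^+})-\tfrac12|q_{u^+}-q_u| .
\]
The probes $x$ near $u'$ satisfy $\|Q_x-Q_{u'}\|\le\eta\ell$. Use \eqref{eq:sb} with $\nu=2Q_{u'}$. Since $L\ell=\rho/2$, the terms $\kappa\rho/2$ cancel and
\[
\bE\,\frac1T\sum_{x\text{ near }u'}[Q_x-P^0_x]_\Delta\ge\frac G2+\frac\kappa2\bE|q_{u^+}-q_u|-\frac\kappa2\bE(B_u+B_{u^+})-C\eta\rho .
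\]
Now sum over all anchors and probes by Lemma \ref{lem:signal}(ii). The anchors contribute $(1-\alpha)I^{-\dX}\sum_uB_u$. This absorbs the negative terms in $B_u$, because $\alpha\kappa\le1-\alpha$. The anchors without a right neighbor form a proportion $1/I\le\eta$, and $G\le C\rho$. Hence
\[
\bE\cJ^0(Q)\ge\tfrac12\alpha G+\tfrac12\alpha\kappa\,\bE\cV-C\eta\rho,\qquad\text{where }\cV=I^{-\dX}\sum_u|q_{u^+}-q_u| .
\]
Together with \eqref{eq:ideal}, \eqref{eq:e-up} and $\cJ(Q)\le\cJ(Q^*)$, this gives $\bE\cV\le C\eta\rho\le\ell/5$ for small $\eta$.

\emph{Step 4: conclusion.} Put $p_u=\int f_*\,dP_u$. Then $|p_{u+he_1}-p_u|=|\zeta_h(u)|$. The sum of these numbers, over anchors $u$ for which $u+he_1$ is an anchor, is at least $I^{\dX}h/5$. Also $I^{-\dX}\sum_u|q_u-p_u|\le2\cE(Q)$. Telescoping over $b$ steps yields $b\cV\ge h/5-4\cE(Q)$. Since $b\,\bE\cV\le h/10$, we conclude that $\bE\,\cE(Q)\ge h/40$.
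\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weight}]
The upper bound is Lemma \ref{lem:upper}. Proposition \ref{prop:bias} gives the lower bound of order $1\wedge\varepsilon_\beta$. This suffices when $\beta\varepsilon_\beta>c_2$, because then $\sqrt{\varepsilon_\beta/\beta}\le\varepsilon_\beta/\sqrt{c_2}$. Otherwise, the term $\sqrt{\varepsilon_\beta/\beta}$ follows from Proposition \ref{prop:erase} if $\beta\ge\beta_0$, and from Proposition \ref{prop:drift} with $L_0=1$ if $\beta<\beta_0$. Finally, the first term increases with $\beta$, the second decreases, and they agree at $\beta=M^{1/(2\dX+\dY)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}\label{sec:pf-all}
\begin{proof}
Suppose first that $L\ge\beta$. If $L^{\dX}\le M^{1-1/(2D)}$, Proposition \ref{prop:drift} applies with $L_0=L$. It gives a risk of at least $c(L^{\dX}/M)^{1/(2D)}\ge cM^{-1/(2D)}$.

If $L^{\dX}>M^{1-1/(2D)}$, let $\xi$ be uniform on a grid of $S\sim M^{1-1/(2D)}$ points with mesh at least $C/L$, and let $P_x$ be uniform on $\bY$. Any assignment of laws to the grid extends to a kernel in $\Lip_L$. So the minimal loss is zero, and $\hat P^{L,\beta}_x$ is the empirical law of the targets at every occupied grid point $x$. With probability at least $1/3$, a given grid point has between $1$ and $2M/S$ samples. By a volume argument, a law with $j$ atoms is at distance at least $cj^{-1/\dY}$ from the uniform law. The risk is again at least $cM^{-1/(2D)}$. This proves both claims when $L\ge\beta$.

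Suppose now that $L<\beta$, and put $\beta_1=M^{1/(4\dX+3\dY)}$. If $\beta\ge\beta_1$, Proposition \ref{prop:bias} gives a risk of at least $c\varepsilon_{\beta_1}=c\beta_1^{-3}$. If $\beta<\beta_1$, then \eqref{eq:range} holds with $L_0=1$, because
\[
M\beta^{-\dX-2}\ge\beta_1^{3D-2}\ge M^{1/2}\vee\beta^{2D}.
\]
Proposition \ref{prop:drift} then gives a risk of at least $c\beta^{-1}(M\beta^{\dY})^{-1/(2D)}\ge c\beta_1^{-3}$.
\end{proof}

\section{Weakness and potential improvement}\label{sec:Weakness}\label{sec:weak}
\textbf{Worst-case laws.} As usual for minimax bounds, the unfavorable laws depend on $M$. They also depend on the tuning. Those in Theorems \ref{thm:weight} and \ref{thm:all} have discrete features. For uniform features we have determined the rate only when $L=1$ and $\beta$ is fixed.

\textbf{Growing Lipschitz constants.} When both $L$ and $\beta$ are tuned, the best risk lies between constant multiples of $M^{-1/(\frac43\dX+\dY)}$ and $M^{-1/(2\dX+\dY)}$. We have not determined its exact order.

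\textbf{Other training procedures.} The results concern kernels that minimize or nearly minimize the $1$-Wasserstein objective. They do not cover early stopping, entropic smoothing, or restricted critics, any of which could act as a form of clustering.

\textbf{Dimension and norm.} The proofs use $\dY\ge3$ to make fluctuations of order $k^{-1/2}$ negligible against $k^{-1/\dY}$. Lemma \ref{lem:bias} also uses the strict convexity of the Euclidean norm. The cases $\dY=1,2$ are not settled here.

\begin{thebibliography}{CHSW24}
\bibitem[BCJ24]{BCJ} C. B\'en\'ezet, Z. Cheng and S. Jaimungal. Learning conditional distributions on continuous spaces. arXiv:2406.09375, 2024.
\bibitem[B+17]{Bel} M. G. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.
\bibitem[BLPW24]{BLPW} J. Blanchet, M. Larsson, J. Park and J. Wiesel. Bounding adapted Wasserstein metrics. Preprint, 2024.
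\bibitem[BM93]{BM} L. Birg\'e and P. Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 1993.
\bibitem[CGS10]{CGS} G. Carlier, A. Galichon and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.} 41, 2010.
\bibitem[CHSW24]{CHSW} J. Chemseddine, P. Hagemann, G. Steidl and C. Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. arXiv:2403.18705, 2024.
\bibitem[DMP23]{DMP} C. Dombry, T. Modeste and R. Pic. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975, 2023.
\bibitem[Dud69]{Dud} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40, 1969.
\bibitem[FG15]{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
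\bibitem[HHT25]{HHT} B. Hosseini, A. W. Hsu and A. Taghvaei. Conditional optimal transport on function spaces. \emph{SIAM/ASA J. Uncertain. Quantif.} 13, 2025.
\bibitem[LZJH21]{LZJH} S. Liu, X. Zhou, Y. Jiao and J. Huang. Wasserstein generative learning of conditional distribution. arXiv:2112.10039, 2021.
\bibitem[PMK26]{PMK} S. Park, K.-S. Moon and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.
\bibitem[SAL23]{SAL} A. St\'ephanovitch, E. Aamari and C. Levrard. Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613, 2023.
\bibitem[SEKS21]{SEKS} J. Stanczuk, C. Etmann, L. M. Kreusser and C.-B. Sch\"onlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.
\bibitem[TI26]{TI} S. Tamano and M. Imaizumi. Extended Wasserstein-GAN approach to causal distribution learning: density-free estimation and minimax optimality. arXiv:2605.10206, 2026.
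\bibitem[TY25]{TY} R. Tang and Y. Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.
\end{thebibliography}

\end{document}
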